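# Moment-Matching by Minimizing Along Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be a continuous, strictly increasing function on an open interval, whose integral diverges at each finite endpoint. Let $\bar x$ be integrable on $[0,1]$, with values in the closure of the range of $\psi$, and in the range itself on a set of positive measure. We give a short, self-contained proof that exactly one polynomial $\pi_n$ of degree at most $n$ maps $[0,1]$ into the domain of $\psi$ and gives $\psi(\pi_n)$ the same moments of orders $0,\dots,n$ as $\bar x$. This is a theorem of P. Borwein and Lewis, with a weaker endpoint condition. The proof uses monotone convergence along a ray and one minimizing sequence, and needs no duality theory. Their strong duality theorem follows from it. We also recover the uniform convergence of $\psi(\pi_n)$ when $\psi^{-1}(\bar x)$ is analytic within a distance $d>1$ of $[0,1]$, and the corresponding results for cosine moments.

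## 1. Introduction

Let $\bar x$ be an integrable function on $[0,1]$, known only through its moments of orders $0,\dots,n$. One way to reconstruct it is to fix an increasing function $\psi$ and look for a polynomial $\pi_n$ of degree at most $n$ for which $\psi(\pi_n)$ has these moments. The choices $\psi(r)=e^r$ and $\psi(r)=-1/r$ (for $r<0$) give the Boltzmann–Shannon and Burg entropy estimates. P. Borwein and Lewis [5] gave general conditions under which $\pi_n$ exists, is unique, and converges uniformly to $\psi^{-1}(\bar x)$. The hard part is existence. They deduce it from a strong duality theorem in $L_1$, for whose proof they refer to [3] and [4].

A general duality theory for such problems is developed in [7]. For particular entropies one can instead minimize the dual potential directly, as in [11] for the exponential case (see also [9] for discrete exponential families). When the domain of $\psi$ has a finite endpoint, the potential can stay finite at the boundary of its own domain. The usual argument then has three stages: extend the potential to the boundary as a lower semicontinuous function, show that its level sets are compact, and show that an infinite slope excludes a boundary minimizer. See [6] and [12] for entropies of Burg type, and [2] for the related notion of steepness. Other existence proofs for particular entropies use continuation [10] or invariance of domain [1].

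Our purpose is to replace those three stages by one observation: *on every ray from a fixed interior point, the slope of the potential becomes positive before the ray leaves the domain.* A minimizing sequence can therefore be pulled back along rays until a subsequence converges to an interior point. The potential is never defined on the boundary, no growth estimate is needed, and $\psi$ need not be differentiable.

The ingredients are classical, and the saving comes from combining them in this way. The test along rays is a variant of the recession criterion for a convex function to attain its minimum [13, Section 27]. The use of a Lipschitz bound to make an integral diverge at the boundary comes from [4] (see also [6]). For convergence we keep the interpolation argument of [5] and write out the standard remainder estimate [8].

Section 2 proves Theorems 2.1 and 2.3 of [5] from first principles. Section 3 reverses the logic of [5] and obtains strong duality as a consequence. Section 4 treats cosine moments.

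## 2. Matching the Moments

Let $-\infty\le p<q\le+\infty$. Let $\psi:(p,q)\to\mathbb R$ be continuous and nondecreasing, with limits $\alpha<\beta$ (possibly infinite) at $p$ and $q$. We assume

$$\int^{q}\psi(r)\,dr=+\infty\ \text{ if } q<+\infty,\qquad \int_{p}\psi(r)\,dr=-\infty\ \text{ if } p>-\infty. \tag{1}$$

The endpoint hypotheses of [5] say that, for some $c>0$, we have $\psi(r)\ge c/(q-r)$ near a finite $q$ and $\psi(r)\le -c/(r-p)$ near a finite $p$. They imply (1). As in [5], we take $\bar x\in L_1[0,1]$ with

$$\alpha\le\bar x\le\beta\ \text{ almost everywhere},\qquad \alpha<\bar x<\beta\ \text{ on a set of positive measure}. \tag{2}$$

Write $P$ for the real polynomials of degree at most $n$, with the maximum norm on $[0,1]$. Let

$$U:=\{\pi\in P:\ p<\pi(s)<q\text{ for all } s\in[0,1]\},$$

an open convex subset of $P$. Unmarked integrals are over $[0,1]$.

**Theorem 2.1.** *Under (1) and (2), there is a polynomial $\pi_n\in U$ such that*

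$$\int(\psi(\pi_n)-\bar x)\,\xi=0\quad\text{for all }\xi\in P. \tag{3}$$

*It is unique if $\psi$ is strictly increasing.*

*Proof.* Pick $r_0\in(p,q)$, and replace $\psi$ by $\psi(r_0+\cdot)-\psi(r_0)$ and $\bar x$ by $\bar x-\psi(r_0)$. This lets us assume $p<0<q$ and $\psi(0)=0$. Let $\Psi$ be a primitive of $\psi$, and define

$$F(\pi):=\int(\Psi(\pi)-\bar x\pi)\qquad(\pi\in U).$$

Then $F$ is continuously differentiable, with $F'(\pi)\xi=\int(\psi(\pi)-\bar x)\xi$. Any minimizer of $F$ on the open set $U$ therefore satisfies (3).

*Step 1: for each nonzero $\xi\in P$ there is $\tau>0$ with $\tau\xi\in U$ and $F'(\tau\xi)\xi>0$.*

The numbers $t\ge0$ with $t\xi\in U$ form an interval $[0,T)$. The function $\psi(t\xi)\xi$ is nonnegative and nondecreasing in $t$, so

$$F'(t\xi)\xi\ \text{ is nondecreasing in } t\in[0,T). \tag{4}$$

Let $h$ be the pointwise limit of $\psi(t\xi)\xi$ as $t\uparrow T$. By monotone convergence it suffices to show that $\int h>\int\bar x\xi$.

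If $T=+\infty$, then $h=\beta\xi$ where $\xi>0$, and $h=\alpha\xi$ where $\xi<0$. Since $\xi$ has finitely many zeros, (2) gives $h\ge\bar x\xi$ almost everywhere, with strict inequality on a set of positive measure.

If $T<+\infty$, then $T\xi$ reaches a finite endpoint of $(p,q)$. By symmetry suppose $T\xi(s_0)=q$. Polynomials are Lipschitz on $[0,1]$, so $T\xi(s)\ge q-L|s-s_0|$ for some $L>0$. Hence

$$h(s)\ \ge\ \frac{q}{2T}\,\psi(q-L|s-s_0|)\quad\text{whenever } 0<L|s-s_0|\le q/2,$$

and (1) gives $\int h=+\infty$.

*Step 2: $F$ attains its infimum.*

Write a minimizing sequence as $t_k\xi_k$, with $t_k\ge0$ and $\|\xi_k\|=1$. Pass to a subsequence with $\xi_k\to\xi$, and take $\tau$ from Step 1 for this $\xi$. For large $k$, continuity gives $\tau\xi_k\in U$ and $F'(\tau\xi_k)\xi_k>0$. By (4), replacing $t_k$ by $\min(t_k,\tau)$ then does not increase $F(t_k\xi_k)$. A further subsequence now converges to $t\xi$ for some $t\in[0,\tau]$. This point lies in $U$, so by continuity it minimizes $F$.

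For uniqueness, let $\pi$ and $\tilde\pi$ in $U$ both satisfy (3). Then $\int(\psi(\pi)-\psi(\tilde\pi))(\pi-\tilde\pi)=0$. If $\psi$ is strictly increasing, the integrand is positive wherever $\pi\ne\tilde\pi$, so $\pi=\tilde\pi$. ∎

For strictly increasing $\psi$ and $n\ge1$, condition (1) cannot be weakened. Suppose it fails at $q$. Put $\eta(s):=q-\varepsilon s$, with $0<\varepsilon<q-p$. Then $\bar x:=\psi(\eta)$ is integrable and satisfies (2). The uniqueness argument would force $\pi_n=\eta$, which is not in $U$. The endpoint $p$ is similar.

We turn to convergence. Let $R_d$ be the set of complex numbers at distance at most $d$ from $[0,1]$.

**Theorem 2.2.** *Let $d>1$. Suppose $\bar y$ is analytic on $R_d$ and maps $[0,1]$ into $(p,q)$, and put $M:=\max_{R_d}|\bar y|$. Let $\bar x=\psi(\bar y)$, and for each $n$ let $\pi_n\in U$ satisfy (3). Then for each $n$, either $\psi(\pi_n)=\bar x$ throughout $[0,1]$, or*

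$$\|\pi_n-\bar y\|\le M d^{-(n+1)}. \tag{5}$$

*In particular, $\psi(\pi_n)\to\bar x$ uniformly. If $\psi$ is strictly increasing, then (5) holds for every $n$, so $\pi_n\to\bar y$ uniformly.*

(For strictly increasing $\psi$, such an $\bar x$ automatically satisfies (2), so Theorem 2.1 supplies the polynomials $\pi_n$.)

*Proof.* Put $e:=\bar y-\pi_n$. Suppose first that $e$ has at most $n$ zeros in $[0,1]$. Let $\xi(s):=\pm\prod(s-z)$, the product being over the zeros $z$ at which $e$ changes sign, with the sign chosen so that $e\xi\ge0$. Since $\psi$ is nondecreasing, the continuous function $(\bar x-\psi(\pi_n))\xi$ is nonnegative. Its integral is zero by (3), so $\psi(\pi_n)=\bar x$.

Otherwise $e$ has distinct zeros $z_0,\dots,z_n$ in $[0,1]$. Put $w(s):=\prod_i(s-z_i)$, and fix $s\in[0,1]$ with $w(s)\ne0$. The function $e-(e(s)/w(s))\,w$ has at least $n+2$ zeros. By Rolle's theorem its derivative of order $n+1$ vanishes at some $\sigma\in[0,1]$. Thus

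$$|e(s)|=|w(s)|\,\frac{|\bar y^{(n+1)}(\sigma)|}{(n+1)!}\le Md^{-(n+1)},$$

by $|w(s)|\le1$ and Cauchy's estimate on the disc of radius $d$ about $\sigma$. This proves (5).

The convergence of $\psi(\pi_n)$ follows because $\psi$ is uniformly continuous near the compact set $\bar y([0,1])$. If $\psi$ is strictly increasing, the first alternative means $\pi_n=\bar y$, so (5) holds in that case too. ∎

Both theorems apply to the functions $\psi(r)=(r^+)^\gamma$, $\gamma>0$, which [5] discusses separately.

## 3. Entropy Estimates and Duality

Let $\phi:\mathbb R\to(-\infty,+\infty]$ be closed and convex, and let its domain have nonempty interior $(\alpha,\beta)$. As in [5], we require that the conjugate $\phi^*(r):=\sup_u\{ur-\phi(u)\}$ be continuously differentiable on the interior $(p,q)$ of its domain, and that this interior be nonempty. We assume that $\psi:=(\phi^*)'$ satisfies (1) and that $\bar x\in L_1[0,1]$ satisfies (2). The entropy problem and its dual are

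$$\inf\Big\{\int\phi(x)\ :\ x\in L_1[0,1],\ \int(x-\bar x)\xi=0\text{ for all }\xi\in P\Big\}, \tag{$BE_n$}$$

$$\sup\Big\{\int(\bar x\pi-\phi^*(\pi))\ :\ \pi\in P\Big\}. \tag{$BE_n^*$}$$

The integrals $\int\phi(x)$ and $\int\phi^*(\pi)$ are well defined in $(-\infty,+\infty]$, since $\phi$ and $\phi^*$ have affine minorants.

We use the Fenchel–Young inequality $\phi(u)+\phi^*(r)\ge ur$. Equality holds exactly when $u$ is a subgradient of $\phi^*$ at $r$, or equivalently when $r$ is a subgradient of $\phi$ at $u$ [13, Theorem 23.5]. By (1), $\psi$ tends to $+\infty$ at a finite $q$ and to $-\infty$ at a finite $p$, so $\phi^*$ has no subgradient at those points. Therefore

$$\phi(u)+\phi^*(r)-ur\ge0,\quad\text{with equality if and only if } p<r<q \text{ and } u=\psi(r). \tag{6}$$

In particular, the range of $\psi$ lies in the domain of $\phi$. It contains $(\alpha,\beta)$, because $\phi$ has a subgradient at each point of that interval. So $\psi$ has limits $\alpha$ and $\beta$, and Theorem 2.1 applies. What remains is the usual verification that a solution of the multiplier equations is optimal (compare [14]).

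**Theorem 3.1.** *Under these assumptions, $(BE_n)$ and $(BE_n^*)$ have the same finite value, and both attain it. Every dual solution $\pi$ lies in $U$, and $\psi(\pi)$ is the unique primal solution. If $\phi^*$ is strictly convex on $(p,q)$, the dual solution is unique too.*

*Proof.* For feasible $x$ and any $\pi\in P$, the moment constraints and (6) give

$$\int\phi(x)-\int(\bar x\pi-\phi^*(\pi))=\int(\phi(x)+\phi^*(\pi)-x\pi)\ge0. \tag{7}$$

Take $\pi_n$ from Theorem 2.1 and put $x_n:=\psi(\pi_n)$. Then $x_n$ is feasible. For the pair $(x_n,\pi_n)$ all terms in (7) are finite and equality holds. So both are optimal and the values agree.

If $x$ is any primal solution, equality holds in (7) for $(x,\pi_n)$. By (6), $x=x_n$ almost everywhere.

If $\pi$ is any dual solution, equality holds for $(x_n,\pi)$. Thus $p<\pi<q$ and $\psi(\pi)=x_n$ almost everywhere. Since $x_n$ is bounded, while $|\psi|\to\infty$ at a finite endpoint, the continuous function $\pi$ cannot reach such an endpoint. Hence $\pi\in U$. If $\phi^*$ is strictly convex, then $\psi$ is injective and $\pi=\pi_n$. ∎

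By Theorem 2.2, the entropy estimates $x_n$ converge uniformly to $\bar x$ whenever $\bar x=\psi(\bar y)$ with $\bar y$ as in that theorem.

## 4. Trigonometric Moments

Now replace $[0,1]$ by $[-\pi,\pi]$, and let $P$ be the span of $1,\cos\theta,\dots,\cos n\theta$. Its members are the functions $\omega(\cos\theta)$, with $\omega$ a polynomial of degree at most $n$. In place of (1), assume

$$\int_0\psi(q-u^2)\,du=+\infty\ \text{ if } q<+\infty,\qquad\int_0\psi(p+u^2)\,du=-\infty\ \text{ if } p>-\infty, \tag{8}$$

the integrals being over a small interval to the right of $0$. This follows from the hypotheses in Section 4 of [5], which give $\psi(r)\ge c(q-r)^{-1/2}$ near a finite $q$ and $\psi(r)\le-c(r-p)^{-1/2}$ near a finite $p$.

The primal problem printed there carries the extra constraint $x\ge0$, which we omit. It is redundant when $\alpha\ge0$. When $\alpha<0$ it can make the problem infeasible, as $\phi(u)=u^2/2$ and $\bar x=-1$ show.

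**Theorem 4.1.** *With these replacements, Theorems 2.1 and 3.1 remain true. Suppose further that $\bar x(\theta)=\psi(g(\cos\theta))$, where $g$ maps $[-1,1]$ into $(p,q)$ and is analytic, with $|g|\le M$, on the set of points at distance at most $d$ from $[-1,1]$, for some $d>2$. If $\omega_n(\cos\theta)\in U$ matches the moments, then either $\psi(\omega_n(\cos\theta))=\bar x(\theta)$ for all $\theta$, or*

$$\max_{[-1,1]}|\omega_n-g|\le M(2/d)^{n+1}.$$

*Hence the estimates converge uniformly to $\bar x$. For strictly increasing $\psi$, the bound holds for every $n$.*

*Proof.* The space $P$ still contains the constants, and its nonzero members have finitely many zeros in $[-\pi,\pi]$. Condition (8) still makes $|\psi|\to\infty$ at a finite endpoint. So in the proofs of Theorems 2.1 and 3.1, only the case $T<+\infty$ of Step 1 changes. If $T\xi(\theta_0)=q$, then $\theta_0$ maximizes the smooth periodic function $T\xi$ over the whole line. Thus $T\xi(\theta)\ge q-L(\theta-\theta_0)^2$ for some $L>0$, and (8) gives $\int h=+\infty$.

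For the error bound, repeat the proof of Theorem 2.2 with $e:=g-\omega_n$ on $[-1,1]$, testing (3) against $\xi(\cos\theta)$. The only difference is that now $|w|\le2^{n+1}$. ∎
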